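\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xs}{x_{\star}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the convergence of consensus points\\ for stochastic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider consensus-based optimization for a cost function given by an expectation.
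A theorem of Bonandin and Herty states that the mean-field consensus points for this cost and for its sample average approximation approach each other with probability one.
We give a self-contained proof of about one page, which consists of testing the mean-field equation with two explicit functions.
It needs fewer hypotheses and yields convergence uniformly on every bounded time interval.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a decision has to be taken before a random event is observed, one is led to the problem
\begin{equation}
	\label{eq:problem}
	\min_{x \in \Rd} \{ f(x) := \mathbb{E}[F(x,\bfY)] \},
\end{equation}
where $\bfY$ is a random vector with values in $E \subset \R^k$ and $F:\Rd \times E \to [0,\infty)$ need not be convex or differentiable. We write $\xs$ for the global minimizer of $f$. In practice $f$ is often replaced by its sample average approximation (SAA) \cite{SDR}
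\begin{equation}
	\label{eq:saa}
	\hat{f}_M(x) := \frac{1}{M} \sum_{j=1}^M F(x,\bfY^{(j)}),
\end{equation}
a random function built from a sample $\bfY^{(1)},\ldots,\bfY^{(M)}$ of $\bfY$.

Consensus-based optimization (CBO) \cite{PTTM} is a derivative-free method that applies to both objectives. Its particles diffuse and drift towards a consensus point, which is their average with respect to Gibbs weights of inverse temperature $\alpha$. At the mean-field level, convergence was proven in \cite{CCTT} for well-prepared initial data. Fornasier, Klock and Riedl \cite{FKR} proved it, up to any given accuracy on a finite time horizon, for initial data whose support contains $\xs$. Their method has since been adapted to many variants, see e.g.\ \cite{FRRS,FS24,CSRKE,HK}.

Bonandin and Herty \cite{BH} combined CBO with the SAA. Their main result \cite[Theorem 2.4]{BH} states that, with probability one (w.p.1), the distance between the mean-field consensus points for $f$ and $\hat f_M$ tends to zero when $\alpha$, $M$ and the time $t \in [0,T]$ are sufficiently large. Their proof first compares the two solutions in the Wasserstein distance $W_2$, using the consistency of SAA minimizers and two applications of the global convergence theorem of \cite{FKR}. It then passes to the consensus points through a fourth moment bound and two stability estimates.

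In this paper we prove the theorem without any of these results. We show directly that, for large $\alpha$, the consensus point of \emph{every} objective uniformly close to $f$ stays near $\xs$ on all of $[0,T]$ (Figure \ref{fig:diagram}). The closest earlier work is \cite{FKR}, to which we owe the idea of combining a Laplace estimate with a lower bound on the mass near $\xs$. Our argument is also simpler than theirs, for two reasons. First, a product of cubed cosines as test function reduces the mass bound to the completion of one square. Second, we never need to show that the solutions concentrate. Remark \ref{rem:credit} gives a detailed comparison.

\begin{figure}[htbp]
	\centering
	\begin{tikzpicture}[box/.style={rectangle,rounded corners,draw,minimum height=0.8cm},>=stealth]
		\node[box] (a) at (0,0) {Consensus point for $f$};
		\node[box] (b) at (5,0) {$\xs$};
		\node[box] (c) at (10,0) {Consensus point for $\hat f_M$};
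		\draw[->,thick] (a) -- node[above]{$\alpha \to \infty$} (b);
		\draw[->,thick] (c) -- node[above]{$\alpha, M \to \infty$} node[below]{w.p.1} (b);
	\end{tikzpicture}
	\caption{The two limits of Theorem \ref{th:main}. Both are uniform in $t \in [0,T]$ and follow from one estimate.}
	\label{fig:diagram}
\end{figure}

Section \ref{sec:SAA} contains the setting, the theorem and its proof, followed by the Wasserstein estimate of \cite{BH} as a consequence. Section \ref{sec:summary} concludes.

\section{The sample average approximation at the mean-field level}
\label{sec:SAA}

\subsection{The mean-field equations}
\label{subsec:MF}

As in \cite{BH}, let $\lambda,\sigma,\alpha>0$ be the parameters of the method, $T>0$ a time horizon and $\mu_0$ the initial law. For a continuous objective $g:\Rd \to \R$ that is bounded from below, the mean-field equation is
\begin{subequations}
	\label{eq:MF}
	\begin{align}
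		\partial_t h_t &= \lambda \nabla \cdot \big( (x-x^{\alpha,g}_t)\, h_t \big) + \frac{\sigma^2}{2} \Delta \big( |x-x^{\alpha,g}_t|^2\, h_t \big), \qquad h_0 = \mu_0, \\
		x^{\alpha,g}_t &= \frac{\int x\, e^{-\alpha g(x)}\, dh_t(x)}{\int e^{-\alpha g(x)}\, dh_t(x)}. \label{eq:cons}
	\end{align}
\end{subequations}
The two formulations to be compared are those with $g=f$ and, for a fixed realization of the sample, $g=\hat f_M$. By a solution we mean a distributional solution $h \in \C([0,T],\mathcal{P}_2(\Rd))$, where the space $\mathcal{P}_2(\Rd)$ of probability measures with finite second moment carries the metric $W_2$. The solutions in \cite{BH}, which come from \cite[Theorems 3.1, 3.2]{CCTT}, are of this kind. Our statements hold for every solution.

We record two routine consequences of the definition. First, $t \mapsto \int u \, dh_t$ is continuous for each continuous $u$ of at most quadratic growth, and so $m_t := x^{\alpha,g}_t$ is continuous in $t$. Second, for each $\varphi \in \C^2(\Rd)$ with bounded second derivatives,
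\begin{equation}
	\label{eq:weak}
	\frac{d}{dt} \int \varphi \, dh_t = \int L_{m_t} \varphi \, dh_t,
	\qquad
	L_m \varphi := -\lambda (x-m) \cdot \nabla \varphi + \frac{\sigma^2}{2} |x-m|^2 \Delta \varphi .
\end{equation}
Indeed, the time-integrated identity extends from $\C_c^\infty(\Rd)$ to such $\varphi$ by cut-off and mollification, since all integrands are dominated by a multiple of $1+|x|^2$. It can then be differentiated, because $\int L_{m_t}\varphi\,dh_t$ is continuous in $t$.

\begin{assumption}
	\label{ass:main}
	\begin{enumerate}
		\item $\mu_0 \in \mathcal{P}_2(\Rd)$ and $\xs \in \operatorname{supp}(\mu_0)$.
		\item $f$ is continuous and $\inf_{|x-\xs| \ge r} f(x) > f(\xs)$ for every $r>0$.
		\item W.p.1, the functions $\hat f_M$ are continuous and $\sup_{\Rd} |\hat f_M - f| \to 0$ as $M \to \infty$.
	\end{enumerate}
\end{assumption}

\begin{remark}
	\label{rem:hyp}
	The hypotheses of \cite[Theorem 2.4]{BH} imply Assumption \ref{ass:main}. They contain condition 1, even with a finite fourth moment. They require $F(\cdot,\bfy)$ to be locally Lipschitz uniformly in $\bfy$, so $f$ and $\hat f_M$ are continuous. They also provide $\eta,\nu,R_0,f_\infty>0$ such that
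	\[
	f(x)-f(\xs) \ge (\eta |x-\xs|)^{1/\nu} \ \text{ if } |x-\xs|<R_0,
	\qquad
	f(x)-f(\xs) > f_\infty \ \text{ if } |x-\xs|>R_0,
	\]
	which together with continuity gives condition 2. Finally, they provide a compact set $C$ on which $\hat f_M \to f$ uniformly w.p.1 and outside which $F$ does not depend on $\bfy$. Thus $\hat f_M = f$ outside $C$, and condition 3 follows.

	We do not use the remaining hypotheses, which include $2\lambda>d\sigma^2$ and all conditions on the minimizer and the landscape of $\hat f_M$.
\end{remark}

\subsection{The limit for $\alpha, M \to \infty$}
\label{subsec:limit}

The proof uses two test functions. For $\beta>0$, let $Q$ be the open cube $(-\frac{\pi}{2\beta},\frac{\pi}{2\beta})^d$ and set
\[
\phi(x) := \mathbf{1}_Q(x) \prod_{l=1}^d \cos^3(\beta x_l), \qquad V(x) := 1+|x|^2 .
\]
Since $\cos^3$ and its first two derivatives vanish at $\pm \pi/2$, the function $\phi$ belongs to $\C^2_c(\Rd)$, and $\phi$, $\nabla\phi$, $\Delta\phi$ vanish outside $Q$. In particular, \eqref{eq:weak} applies to both $\phi$ and $V$.

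\begin{lemma}
	\label{lem:test}
	Suppose that $Q$ lies in the unit ball. Set $q := \frac{3\lambda^2}{4\sigma^2} + 6 d \sigma^2 \beta^2$ and $p := \lambda + 2 d \sigma^2$. Then, for all $|m| \le 1$,
	\[
	L_m \phi \ge -q\, \phi \quad \text{and} \quad L_m V \le p\, V \qquad \text{on } \Rd .
	\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:test}]
	It suffices to check the first inequality for $x \in Q$. Put $v := x-m$ and $\tau := (\beta \tan(\beta x_l))_{l=1}^d$. Then $\nabla \phi = -3 \tau \phi$ and $\Delta \phi = (6|\tau|^2 - 3 d \beta^2) \phi$, so that
	\[
	\frac{L_m \phi}{\phi} = 3 \big( \lambda\, v \cdot \tau + \sigma^2 |v|^2 |\tau|^2 \big) - \frac{3}{2} d \sigma^2 \beta^2 |v|^2 \ge -q .
	\]
	Here we used $|v| \le 2$, and $-\lambda z + \sigma^2 z^2 \ge -\lambda^2/(4\sigma^2)$ with $z = |v||\tau|$. For the second inequality,
	\[
	L_m V = -2\lambda\, x \cdot (x-m) + d \sigma^2 |x-m|^2 \le 2 \lambda |x| + d \sigma^2 (1+|x|)^2 \le p\, V. \qedhere
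	\]
\end{proof}

\begin{theorem}
	\label{th:main}
	Let Assumption \ref{ass:main} hold and let $\lambda,\sigma>0$. For every $\eps \in (0,1)$ there are a deterministic constant $A$ and, w.p.1, an index $M_0$, both independent of $\alpha$ and $T$, such that
	\begin{equation}
		\label{eq:main}
		|x^{\alpha,f}_t - \xs| \le \eps \quad \text{and} \quad |x^{\alpha,\hat f_M}_t - \xs| \le \eps
	\end{equation}
	for all $\alpha \ge A(1+T)$, $M \ge M_0$ and $t \in [0,T]$. In particular, w.p.1 and for every $T>0$,
	\[
	\sup_{t \in [0,T]} \big| x^{\alpha,f}_t - x^{\alpha,\hat f_M}_t \big| \to 0 \qquad \text{as } \alpha, M \to \infty .
	\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
	After a translation, and after subtracting the same constant from all objectives, we may assume that $\xs=0$ and $f(0)=0$. By condition 2, we can choose $\gamma>0$ such that $f \ge 4\gamma$ on $\{|x| \ge \eps/2\}$, and then $\beta$ such that $f \le \gamma$ on $Q$. This forces $Q$ to lie in the unit ball. By condition 3, w.p.1 there is an $M_0$ such that $|\hat f_M - f| \le \gamma$ on $\Rd$ for all $M \ge M_0$. Let $g$ be either $f$ or one of these $\hat f_M$. Then
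	\[
	g \le 2\gamma \ \text{ on } Q, \qquad g \ge 3\gamma \ \text{ on } \{|x| \ge \eps/2\}.
	\]
	Let $h$ solve \eqref{eq:MF} and write $m_t = x^{\alpha,g}_t$. Splitting the numerator of \eqref{eq:cons} at $|x| = \eps/2$, and using $|x| \le V$ and $\phi \le \mathbf{1}_Q$, we get
	\begin{equation}
		\label{eq:laplace}
		|m_t| \le \frac{\eps}{2} + \frac{e^{-3\alpha\gamma} \int |x| \, dh_t}{e^{-2\alpha\gamma}\, h_t(Q)} \le \frac{\eps}{2} + e^{-\alpha\gamma} R(t),
		\qquad R(t) := \frac{\int V \, dh_t}{\int \phi \, dh_t} \in [1,\infty].
	\end{equation}
	The number $R(0)$ is finite by condition 1, and it does not depend on $g$, $\alpha$ or $T$. Set
	\[
	A := \gamma^{-1} \max \{ p+q, \ \log (2R(0)/\eps) \}
	\]
	and let $\alpha \ge A(1+T)$.

	Suppose that $t \in [0,T]$ and that $|m_s| \le 1$ for all $0 \le s<t$. By \eqref{eq:weak}, Lemma \ref{lem:test} and Gr\"onwall's inequality,
	\[
	\int \phi \, dh_t \ge e^{-qt} \int \phi \, d\mu_0, \qquad \int V \, dh_t \le e^{pt} \int V \, d\mu_0 .
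	\]
	Hence \eqref{eq:laplace} gives
	\begin{equation}
		\label{eq:closing}
		|m_t| \le \frac{\eps}{2} + R(0)\, e^{(p+q)T - \alpha\gamma} \le \eps < 1 .
	\end{equation}
	If $|m_t| \ge 1$ for some $t \in [0,T]$, then by continuity there is a first such time, and at that time \eqref{eq:closing} is a contradiction. Therefore $|m_t|<1$ on $[0,T]$, and \eqref{eq:closing} holds for every $t \in [0,T]$. This is \eqref{eq:main}. The last assertion follows from the triangle inequality.
\end{proof}

\begin{remark}
	\label{rem:quantifiers}
	The thresholds for $\alpha$, $t$ and $M$ are left implicit in \cite[Theorem 2.4]{BH}. The equations there are posed on a fixed interval $[0,T]$, and the convergence is drawn from \cite[Theorem 3.7]{FKR}, where the accuracy and a finite horizon are chosen first and $\alpha$ afterwards. In view of Remark \ref{rem:hyp}, Theorem \ref{th:main} contains this result for every horizon $T$. It shows in addition that $t$ need not be large, and that the threshold for $\alpha$ depends neither on $M$ nor on the sample. Since $A$ and $M_0$ are independent of $T$, the three parameters may also tend to infinity together, along any sequence with $t/\alpha \to 0$. Neither the argument of \cite{BH} nor ours treats $t \to \infty$ at fixed $\alpha$.
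\end{remark}

The Wasserstein comparison \cite[Proposition 2.2]{BH}, on which the original proof is built, now follows from the theorem. Only here does $t$ have to be large.

\begin{proposition}
	\label{prop:W2}
	In the setting of Theorem \ref{th:main}, suppose that $\kappa := 2\lambda - d\sigma^2 > 0$. Let $h$ and $h^M$ solve \eqref{eq:MF} for $f$ and $\hat f_M$ respectively. Then, for $\alpha \ge A(1+T)$, $M \ge M_0$ and $t \in [0,T]$,
	\[
	W_2(h_t,h^M_t) \le 2 e^{-\kappa t/4}\, W_2(\mu_0,\delta_{\xs}) + \frac{4\lambda}{\kappa}\, \eps .
	\]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:W2}]
	Let $\xs=0$. By Young's inequality and the identity $(\lambda-d\sigma^2)^2 + \kappa d\sigma^2 = \lambda^2$,
	\[
	L_m |x|^2 = -\kappa |x|^2 + 2(\lambda - d\sigma^2)\, x \cdot m + d\sigma^2 |m|^2 \le -\frac{\kappa}{2} |x|^2 + \frac{2\lambda^2}{\kappa} |m|^2 .
	\]
	From \eqref{eq:weak}, \eqref{eq:main} and Gr\"onwall's inequality we obtain
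	\[
	W_2(h_t,\delta_0)^2 = \int |x|^2 \, dh_t \le e^{-\kappa t/2}\, W_2(\mu_0,\delta_0)^2 + (2\lambda\eps/\kappa)^2 .
	\]
	The same bound holds for $h^M_t$. Taking square roots and adding gives the claim.
\end{proof}

\begin{remark}
	The extension to anisotropic diffusion noted in \cite[Remark 2.6]{BH} has the same proof. The second-order part of $L_m\varphi$ is then $\frac{\sigma^2}{2} \sum_l v_l^2 \partial_l^2 \varphi$. On $Q$ we complete one square per coordinate:
	\[
	\frac{L_m\phi}{\phi} = 3 \sum_{l=1}^d \big( \lambda v_l \tau_l + \sigma^2 v_l^2 \tau_l^2 \big) - \frac32 \sigma^2 \beta^2 |v|^2 \ge -\frac{3d\lambda^2}{4\sigma^2} - 6\sigma^2\beta^2 .
	\]
	In the computations for $V$ and $|x|^2$, the factor $d\sigma^2$ becomes $\sigma^2$. Thus Theorem \ref{th:main} holds as stated, and Proposition \ref{prop:W2} holds with $\kappa = 2\lambda-\sigma^2$.
\end{remark}

\begin{remark}
	\label{rem:credit}
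	Three ideas above come from \cite{FKR}. Estimate \eqref{eq:laplace} is a form of their quantitative Laplace principle (Proposition 4.5 there). Bounding the mass near $\xs$ by a compactly supported test function is the method of their Proposition 4.6. A first-exit-time argument closes the proof of their Theorem 3.7, see also \cite{HK}. Raising a cut-off function to a power is a classical device, and the CBO drift is absorbed into the diffusion by Young's inequality in the energy estimates of \cite{FS25}. The simplifications are the following.
	\begin{enumerate}
		\item The mass bound of \cite{FKR} uses the bump function $\exp(1-r^2/(r^2-|x|^2))$, as does recent work such as \cite{CSRKE}. It needs an auxiliary parameter and separate estimates on several regions of the ball. A radial polynomial is used instead in \cite{FRRS,FS24}. With our $\phi$, which we have not seen used for CBO, one line covers the whole cube.
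		\item In \cite{FKR} the consensus point is controlled together with the decay of $W_2(h_t,\delta_{\xs})$, and the Laplace estimate is tuned to that decay. Here the crude bound $L_m V \le pV$ suffices.
		\item The objective enters only through its upper bound on $Q$ and its lower bound away from $\xs$. One estimate therefore treats $f$ and all $\hat f_M$ with $M \ge M_0$. This removes the SAA consistency theorem, the fourth moment bound and the stability estimates used in \cite{BH}. The constants in those stability estimates depend on $\alpha$, a dependence that would have to be controlled as $\alpha \to \infty$.
	\end{enumerate}
\end{remark}

\section{Summary and conclusion}
\label{sec:summary}

We have proven the convergence theorem of \cite{BH} from the weak formulation and Gr\"onwall's inequality. While the consensus point is within distance one of $\xs$, the ratio $R(t)$ grows at most at an exponential rate that is independent of $\alpha$ and $M$. For large $\alpha$ the Gibbs weights outweigh this growth, and they keep the consensus point near $\xs$ up to time $T$. The argument works for all $\lambda,\sigma>0$ and for both types of diffusion.

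Our threshold for $\alpha$ grows linearly in $T$. A natural next question is whether it can be chosen independently of $T$ when $2\lambda>d\sigma^2$. This is the infinite-horizon problem for the original CBO dynamics discussed in \cite[Sections 1.1, 1.2]{HKS}, and we do not address it here.

\end{document}
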